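\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sublinear Time Suffices to Approximate God's Number\\
of Every Sparse Cayley Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of a puzzle must be examined to learn how many moves it needs?
Suppose the positions form a group of known order $N$ in which we can
compute and sample uniformly, such as any permutation group, and the set
$S$ of moves is closed under inverses. Breadth-first search finds the
diameter by visiting every position. For each fixed $0<\eps\le1$, we give a
randomized algorithm that finds the diameter within a factor $1+\eps$ using
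$O(N^{1-\eps/700}|S|^2)$ operations. This is polynomially fewer than $N$
whenever $|S|=N^{o(1)}$. The tables it builds then solve every position
within a factor $1+\eps$ of optimal. Nothing is assumed about subgroups,
expansion, or randomness of the moves. We also show that, for $\eps\le1/5$,
replacing $\eps/700$ by $4\eps$ would give an exponential improvement over
exhaustive search for CNF satisfiability with clauses of unrestricted width.
\end{abstract}

\section{Introduction}

The positions of Rubik's Cube, and of many puzzles like it, form a finite
group $G$, and the moves form a generating set $S$. The number of moves
needed in the worst case, known as God's number, is the diameter $D$ of the
Cayley graph. Breadth-first search finds it with about $N|S|$ operations,
where $N=|G|$. For the cube this is out of reach.

Rokicki \cite{rok} proved $D\le25$ for the cube by solving a few thousand of
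the two billion cosets of a subgroup and bounding the others from their
neighbors. The exact value, 20, later required a computation that dealt with
every coset up to symmetry \cite{rkdd}. An answer within a quarter of the
truth thus cost a tiny fraction of the exact answer. That saving rested on a
well-chosen subgroup and on the observed speed of a search. It is natural to
ask whether such a saving is available in every group.

We prove that it is, asymptotically, whenever the moves are few and closed
under inverses. Write $d(g)$ for the least number of moves whose product is
$g$. The operations that we count are listed in Section~\ref{sec:model}.

\begin{theorem}\label{thm:main}
Fix $0<\eps\le1$. Let $G$ be a group of given order $N\ge2$ in which we can
multiply, invert, look up, and uniformly sample elements, and let
$S=S^{-1}$ generate $G$. There is a randomized algorithm that performs
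$O_\eps(N^{1-\eps/700}|S|^2)$ operations and, with probability at least
$1-1/N$, does both of the following.
\begin{enumerate}
\item[(a)] It returns a number $\widehat D$ with
$D\le\widehat D\le(1+\eps)D$.
\item[(b)] It leaves tables from which, for every $g\in G$, a move sequence
for $g$ of length at most $(1+\eps)d(g)$ is found with $O_\eps(N^{0.34})$
further operations. The sequence is reported as a list of pointers to stored
sequences.
\end{enumerate}
If $S$ consists of permutations of $n$ points, then $S$ is the only input
needed, and these bounds hold for the running time up to a factor polynomial
in $n$. In that case we can also ensure that $\widehat D\ge D$ on every run.
\end{theorem}

To our knowledge, no earlier algorithm was proved to save a power of $N$ on
either task for arbitrary groups, or for arbitrary permutation groups, even
with a bounded number of moves.

This paper contributes the following.
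\begin{enumerate}
\item We replace the cosets of a subgroup by overlapping translates of a set
of short sequences. These exist in every group.
\item We show how to choose the translates worth solving by sampling, with a
guarantee that holds along every path, including paths that the sample never
meets.
\item We store each level of the search in sublinear space, without any loss
of accuracy that would build up from level to level.
\item We give a reduction from satisfiability (Theorem~\ref{thm:sat}). It is
evidence that the saving in the exponent can only be linear in $\eps$, and
that no such saving is possible for the exact diameter.
\end{enumerate}

The constants are large, and we obtain no new bound for any physical puzzle.
For a puzzle with identical pieces, the theorem applies to the version in
which the pieces are marked, so that the positions form a group.

\section{Positions, Moves, and the Size of a Ball}\label{sec:model}

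We call the elements of $G$ \emph{positions}. The identity $e$ is the solved
position, and a move acts by multiplication on the right. Since $S=S^{-1}$,
we have $d(g^{-1})=d(g)$, and inverting a sequence for $g$ solves $g$. For an
integer $t\ge0$ let $B(t)=\{g:d(g)\le t\}$. Then $B(t+t')=B(t)B(t')$, so
\begin{equation}\label{eq:sub}
|B(t+t')|\le|B(t)|\,|B(t')|.
\end{equation}

Each of the following counts as one operation: multiplying two positions,
inverting one, drawing a uniformly random position, accessing a dictionary
keyed by positions, and an ordinary step or random choice on numbers of
$O(\log N)$ bits. For permutations of $n$ points, Sims's method finds a
stabilizer chain in time $|S|n^{O(1)}$. The chain gives $N$ and uniform
samples, and each operation then takes time $n^{O(1)}$ \cite{seress}.

Put
\[
k=\lceil20/\eps\rceil,\qquad Q=\lfloor N^{1/(33k)}\rfloor .
\]
The number $Q$ is the factor that we will save. The notation $\Ot$ hides
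factors $C(\log N)^C$, with $C$ depending only on $k$. Since
$33k\le693/\eps$, a cost of $\Ot(N/Q)$ is $O_\eps(N^{1-\eps/700})$.

If $N$ is below a constant depending on $\eps$, or if $Q\le|S|$, we run a
complete breadth-first search. In the second case $N^{1/(33k)}\le2|S|$, so
the cost $O(N|S|)$ is within the bound of Theorem~\ref{thm:main}. From now on
we assume that $N$ is large and that
\[
|B(1)|\le|S|+1\le Q .
\]

Let $R$ be the largest integer with $|B(R)|\le N^{2/3}$. Note that $R<D$. A
breadth-first search of cost $O(N^{2/3}Q)$ finds $R$ and lists $B(R)$, with
the distance of each member and a pointer to its parent. We call this list
\emph{the table}. It supplies a shortest sequence for each of its members.
Put
\[
r=R+1,\qquad \alpha=\lfloor R/k\rfloor,\qquad M=|B(\alpha)|,\qquad
\mu=\lceil M^{1/3}\rceil .
\]
An error of a few times $\alpha$ is affordable for any position outside the
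table. Even so, the ball of radius $\alpha$ is large.

\begin{lemma}\label{lem:ball}
$M\ge Q^{21}$. In particular $\alpha\ge1$.
\end{lemma}

\begin{proof}
We have $r\le k(\alpha+1)$. By \eqref{eq:sub},
$N^{2/3}<|B(r)|\le|B(\alpha+1)|^k\le(QM)^k$. Hence
$QM>N^{2/(3k)}\ge Q^{22}$.
\end{proof}

\section{Symmetry}\label{sec:sym}

Every Cayley graph has one kind of symmetry. If a sequence takes $x$ to $y$,
then it takes $ux$ to $uy$ for every $u$. A path from $e$ to $g$ therefore
comes with many parallel copies, running from $u$ to $ug$. If $u$ is short,
any one of the copies gives a nearly optimal solution of $g$. A search may
lose some of the copies, provided that it does not lose all copies of any one
path. Keeping only some of many equivalent solutions is also the principle
behind the representation technique for subset sum \cite{hgj}.

We draw $u$ from two sets, a large one $A$ and a smaller one $W$.

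Let $A_1$ be any $Q$ elements of $B(\alpha)$. Scan $B(\alpha)$, and put an
element $a$ into $A_2$ if $A_1a$ is disjoint from $A_1a'$ for every $a'$
already in $A_2$. This costs $O(MQ)$ operations. Afterwards every element of
$B(\alpha)$ lies in $A_1^{-1}A_1A_2$, so $|A_2|\ge M/Q^2$. Put $A=A_1A_2$.
Then
\[
A\subseteq B(2\alpha),\qquad |A|=Q|A_2|\ge M/Q .
\]
Let $W$ be any $\mu Q^2$ elements of $B(\alpha)$. There are enough by
Lemma~\ref{lem:ball}, which also gives
\begin{equation}\label{eq:WA}
\frac{|W|^2}{|A|}\le\frac{4M^{2/3}Q^4}{M/Q}
=\frac{4Q^5}{M^{1/3}}\le\frac4{Q^2}.
\end{equation}

A \emph{random shift} is a product $u=aw$, where $a\in A$ and $w\in W$ are
uniform and independent. Always $d(u)\le3\alpha$. We write $\Pr_u$ for a
probability over a random shift, with everything else held fixed.

\section{Calculating the Diameter}

The exact problems are hard in terms of the size of the input. Finding a
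shortest sequence in a permutation group is NP-hard \cite{eg}, and deciding
whether the diameter is at most a number given in unary is
$\Pi_2^p$-complete \cite{mcl,lr}. See \cite{jerrum,lt,lohrey} for further
results of this kind. These do not say how the cost compares with $N$.

Several methods beat $N$ in special situations. Searching from both ends is
fast when balls of half the radius are small, and Fiat, Moses, Shamir,
Shimshoni and Tardos reduced the memory it needs in permutation groups
\cite{fmsst}. In general such a ball can contain half the group, as it does
in the hypercube. Alon, Gr{\o}nlund, J{\o}rgensen and Larsen proved sublinear
bounds for finding paths in good expanders \cite{agjl}. Merino and
Subercaseaux bound the diameter by twice the mean distance, which they
estimate by sampling \cite{ms}. This can lose a factor of two, and it needs a
good solver to be supplied. For the $n\times n\times n$ cube there are
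constructions that use its particular structure \cite{ddelw,mrpd}.

Sampling alone does reduce the number of positions to be solved. Call a set
$X\subseteq G$ a \emph{$t$-cover} if $XB(t)=G$. For such a set,
\begin{equation}\label{eq:cover}
D\le t+\max_{x\in X}d(x).
\end{equation}
If $|B(t)|\ge\beta$, then $\lceil4N\ln N/\beta\rceil$ random positions miss a
given set $gB(t)$ with probability at most $N^{-4}$. They therefore form a
$t$-cover with probability at least $1-N^{-3}$. Hitting sets of this kind are
standard in diameter algorithms \cite{acim,rvw}.

We draw in this way an $\alpha$-cover $Z$ and an $r$-cover $P$, and we add
$e$ to $P$. Their sizes are
\begin{equation}\label{eq:ZP}
|Z|=\Ot(N/M),\qquad |P|=\Ot(N^{1/3}).
\end{equation}
The difficulty is to solve all the positions of a cover nearly optimally
without passing through the rest of the group.

\section{Rokicki's Algorithm}

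Our starting point is the method of \cite{rok}, which builds on Kociemba's
two-phase solver. It uses a subgroup $H$ generated by ten of the eighteen
face turns, and it has three parts. A set solver handles all the positions of
a coset $Hz$ together, so that work on one is shared by the others. A greedy
rule chooses the cosets whose solution will improve many bounds at once. The
graph of the cosets then carries those bounds to the unsolved cosets.

A general group need not have a suitable subgroup. We keep the three parts
and use the translates $Az$ as our sets. Two new problems arise.

First, there may be $N$ different translates, where there were only $N/|H|$
cosets. We cannot even look at them all to decide which deserve attention.
Section~\ref{sec:choose} deals with this.

Second, translates overlap. One position may lie in a great many of the
chosen sets, which makes it expensive to look up.
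Section~\ref{sec:overlap} deals with this.

\section{Steps}

Our search has a bounded number of levels, so each level must advance by many
moves. We need a short list of sequences from which nearly optimal paths can
be assembled. Put $K=5k^4$.

\begin{lemma}\label{lem:steps}
From the table we can choose an integer $s$ with $1\le s\le\alpha$ and a set
$T\subseteq B(s)$ with $|T|=\Ot(\mu)$, so that the following holds with
probability at least $1-N^{-3}$. Every $g$ with $d(g)\le(k+2)r$ can be
written as
\[
g=g_0b_1\cdots b_i,\qquad g_0\in B(\alpha),\quad b_1,\dots,b_i\in T,
\]
where $i\le K$ and $is\le(1+3/k)\,d(g)$.
\end{lemma}

\begin{proof}
We first choose integers $s\ge1$ and $\rho\ge0$ with
\[
\frac{\alpha}{2k^2}\le s\le\alpha,\qquad \rho\le\frac sk,\qquad
|B(s)|\le\mu|B(\rho)|.
\]
If $\alpha<k^2$, take $s=1$ and $\rho=0$, using $|B(1)|\le Q\le\mu$.
Otherwise consider the four radii $\alpha$, $\lfloor\alpha/k\rfloor$,
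$\lfloor\alpha/k^2\rfloor$, $0$. The three ratios of consecutive ball sizes
have product $M$, so one of them is at most $\mu$. Take $s$ and $\rho$ to be
its two radii.

Let $T$ consist of $\lceil4\mu\ln N\rceil$ independent uniform samples from
$B(s)$. For $y\in B(s-\rho)$, the set $B(\rho)y$ lies in $B(s)$ and makes up
at least a fraction $1/\mu$ of it. So with probability at least $1-N^{-3}$,
the set $T$ meets all of these sets. Each such $y$ is then $cb$ for some
$c\in B(\rho)$ and $b\in T$.

Suppose $d(g)\ge s$. Split a shortest sequence as $g=g'y$, where $y$ consists
of the last $s-\rho$ moves. Then $g=(g'c)b$, and
\[
d(g'c)\le d(g)-s+2\rho\le d(g)-(1-2/k)s .
\]
Repeat with $g'c$ until the distance is less than $s$. If this takes $i$
steps, then $is\le\frac k{k-2}d(g)\le(1+3/k)d(g)$. Finally
$r\le2k\alpha\le4k^3s$, so $i\le4k^4(k+2)/(k-2)\le K$, since $k\ge20$.
\end{proof}

We call the members of $T$ \emph{steps}.

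\section{Our Set Solver}\label{sec:solver}

An exact search would pass from a level $Y$ to the level $YT$. We pass to a
subset of $YT$ that retains almost all shifted copies of every transition.
The levels may be nearly as large as $G$, so we never list them. Each is
represented by a deterministic membership test. The next lemma is the heart
of the paper, and its proof occupies this section and the following two.

\begin{lemma}\label{lem:pass}
Let $Y\subseteq G$ have a membership test of cost $q=\Ot(Q)$. With
probability $1-\Ot(N^{-3})$, we can use $\Ot(N/Q)$ operations to build a
membership test of cost $\Ot(Q)+O_k(q\log^2N)$ for a set $Y'$ with the
following properties.
\begin{enumerate}
\item[(i)] Whenever the test accepts $y$, it returns a step $b\in T$ with
$yb^{-1}\in Y$. This holds regardless of the random choices.
\item[(ii)] For every $x\in G$ and every $b\in T$,
\[
\Pr_u[\,ux\in Y\text{ and }uxb\notin Y'\,]\le\frac1{2K}.
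\]
\end{enumerate}
\end{lemma}

Put
\[
J=\lfloor\log_2N\rfloor+1,\qquad \gamma=\frac1{6JK},\qquad
\Lambda=\frac2\gamma=12JK .
\]
The construction runs in $J$ \emph{rounds}. A round is given a set
$C\subseteq G$ of positions to work on, by a membership test of cost
$\Ot(Q)$. Starting from an empty list, it appends \emph{records} $(z,b)$ with
$z\in G$ and $b\in T$. A record stands for applying the step $b$ to every
position of $Az$ that lies in $Y$.

The record $(z,b)$ \emph{touches} the positions in $Azb$. Let $E(y)$ consist
of the first $\Lambda$ records of the round that touch $y$, or all of them if
there are fewer. At any moment of the round, a position $y$ is
\begin{itemize}
\item \emph{full} if $E(y)$ has $\Lambda$ records;
\item \emph{reached} if $yb^{-1}\in Y$ for some $(z,b)\in E(y)$;
\item \emph{open} if $y\in C$ and $y$ is neither full nor reached.
\end{itemize}
A position that ceases to be open never becomes open again in that round.

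We store records by the baby-step giant-step method \cite{shanks}. The record
$(z,b)$ is entered in a dictionary, with its serial number, under each of the
$|A|/Q$ keys in $A_2zb$. Each key keeps only its first $\Lambda$ records. A
record touches $y$ exactly when one of its keys is $a^{-1}y$ for some
$a\in A_1$. Each member of $E(y)$ is among the first $\Lambda$ records under
such a key. Thus $Q$ lookups and a merge give $E(y)$, at cost $\Ot(Q)$. With
one test for $C$ and at most $\Lambda$ tests for $Y$, we can then tell
whether $y$ is open, again at cost $\Ot(Q)$.

\section{Choosing Sets to Solve}\label{sec:choose}

Borrowing a term from \cite{rok}, define the current \emph{impact} of a pair
$(z,b)$ to be
\[
\lambda(z,b)=\frac1{|A|}\,
\bigl|\{a\in A: az\in Y\text{ and }azb\text{ is open}\}\bigr| .
\]
Impacts never increase during a round. Suppose we record $(z,b)$. Each
position $y=azb$ counted above was not full, so the new record enters $E(y)$
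and $y$ becomes reached. Hence at least $\lambda(z,b)|A|$ positions cease to
be open, and the impact of $(z,b)$ drops to zero.

The procedure $\mathrm{Try}(z,b)$ estimates the impact from
$\ell=\lceil80\gamma^{-1}\ln N\rceil$ fresh independent samples of $a\in A$.
If the estimate is at least $3\gamma/2$, it records $(z,b)$ and returns true.
Otherwise it returns false. Apart from storing the record, a call costs
$\Ot(Q)$.

A round is given as Algorithm~\ref{alg:round}, where
\[
\nu=\left\lceil\frac{5N\ln N}{\gamma|W|}\right\rceil .
\]
The sample in line 3 is too sparse to find an isolated pair of high impact.
It need not find one, because such a pair affects only a small fraction of
the shifts of any path. It will find a set $Wx$ containing many such pairs,
and line 5 then deals with all of that set. Line 5 is affordable because $A$
is much larger than $W$, which makes records rare.

\begin{algorithm}[ht]
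\caption{One round}\label{alg:round}
\begin{algorithmic}[1]
\FOR{$b\in T$}
  \FOR{$\nu$ repetitions}
    \STATE $z\leftarrow$ a uniformly random position
    \IF{$\mathrm{Try}(z,b)$}
      \STATE call $\mathrm{Try}(w'w^{-1}z,\,b)$ for every $w,w'\in W$
    \ENDIF
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
With probability at least $1-2N^{-3}$, a round costs $\Ot(N/Q)$, and at its
end:
\begin{enumerate}
\item[(i)] at most $|C|/2$ positions are full;
\item[(ii)] for every $x\in G$ and $b\in T$, we have
$\Pr_u[\,ux\in Y\text{ and }uxb\text{ is open}\,]\le3\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that a call of Try \emph{errs} if it records a pair of impact at most
$\gamma$, or fails to record a pair of impact more than $2\gamma$. By the
Chernoff bounds, given everything that came before, a call errs with
probability at most $\exp(-\gamma\ell/16)\le N^{-5}$.

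As long as no call has erred, each record removes more than $\gamma|A|$
positions from the open ones. The number $n_E$ of records therefore satisfies
\begin{equation}\label{eq:records}
n_E\le\frac{|C|}{\gamma|A|}.
\end{equation}
Line 5 runs at most once per record. By \eqref{eq:WA}, and since
$|T|=\Ot(\mu)$ and $|W|=\mu Q^2$, the number of calls is at most
\[
|T|\nu+|W|^2n_E=\Ot(N/Q^2).
\]
This is less than $N^2$, so the probability that any call errs is at most
$N^{-3}$.

If no call errs, the calls cost $\Ot(N/Q)$ in all, and the dictionary
receives at most $n_E|A|/Q\le N/(\gamma Q)$ entries. This proves the bound on
the cost. Each record touches $|A|$ positions, and each full position is
touched at least $\Lambda$ times. By \eqref{eq:records}, at most
$|C|/(\gamma\Lambda)=|C|/2$ positions are full. This proves (i).

For (ii), call a pair $(x,b)$ \emph{bad} while more than $\gamma|W|$ elements
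$w\in W$ have $\lambda(wx,b)>2\gamma$. A pair that is not bad never becomes
bad. Suppose that $(x,b)$ is bad at the start of one of the repetitions for
$b$. With conditional probability more than $\gamma|W|/N$, line 3 picks
$z=wx$ for some $w\in W$ with $\lambda(wx,b)>2\gamma$. If it does, and no
call errs, line 4 returns true. Line 5 then calls Try on
$w'w^{-1}z=w'x$ for every $w'\in W$. After a call that does not err, the
impact of its pair is at most $2\gamma$. So $(x,b)$ is no longer bad.

The probability that no call errs and $(x,b)$ is still bad at the end is
therefore at most $(1-\gamma|W|/N)^\nu\le N^{-5}$. There are at most $N^2$
pairs. Hence, with probability at least $1-2N^{-3}$, no call errs and no pair
ends bad. In that case the probability in (ii) is
\[
\frac1{|W|}\sum_{w\in W}\lambda(wx,b)\le\gamma+2\gamma . \qedhere
\]
\end{proof}

\section{Eliminating Overlaps}\label{sec:overlap}

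The limit of $\Lambda$ records per position keeps lookups fast, but a round
gives up on the positions that become full. These might include all the
shifted copies of some important path. We therefore hand the full positions
to a new round with an empty dictionary.

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
Put $C_1=G$. For $j=1,\dots,J$, run a round with $C=C_j$, and let $C_{j+1}$
be the set of positions of $C_j$ that are full at its end. All rounds use the
same $Y$, and we keep all their dictionaries. To test whether $y\in C_j$, we
compute $E(y)$ for each earlier round and count its records. This costs
$\Ot(Q)$, uniformly in $j$, so Lemma~\ref{lem:round} applies. With
probability at least $1-2JN^{-3}$ its conclusions hold in every round, and
the total cost is $\Ot(N/Q)$.

Let $Y'$ be the set of positions reached in at least one round. To test $y$,
compute $E(y)$ for every round, and test $yb^{-1}\in Y$ for each record
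$(z,b)$ found. This costs $\Ot(Q)+J\Lambda q$ and gives (i).

By Lemma~\ref{lem:round}(i), $|C_{J+1}|\le N/2^J<1$, so $C_{J+1}$ is empty.
Let $y\notin Y'$, and let $j\le J$ be the last index with $y\in C_j$. At the
end of round $j$, the position $y$ is neither full nor reached, so it is
open. The event in (ii) is thus contained in the union, over the $J$ rounds,
of the events in Lemma~\ref{lem:round}(ii). Its probability is at most
$3\gamma J=1/(2K)$.
\end{proof}

\section{The Set Graph}\label{sec:graph}

We now run the search. Let $Y_0=B(4\alpha)$, which is part of the table.
Apply Lemma~\ref{lem:pass} $K$ times to obtain $Y_1,\dots,Y_K$. Each
application multiplies the cost of a membership test by $O_k(\log^2N)$ and
adds $\Ot(Q)$. Since $K$ depends only on $k$, every test costs $\Ot(Q)$, and
the whole construction costs $\Ot(N/Q)$.

After this, draw a list of $\lceil4\log_2N\rceil$ independent random shifts.
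Define an estimate $f(g)$ as follows. If $g\in B(R)$, then $f(g)=d(g)$.
Otherwise
\[
f(g)=\min\{\,7\alpha+is\;:\;0\le i\le K,\ ug\in Y_i
\text{ for some $u$ in the list}\,\},
\]
where the minimum of the empty set is $\infty$. Evaluating $f$ costs
$\Ot(Q)$.

\begin{lemma}\label{lem:short}
Whenever $f(g)$ is finite, its evaluation yields a sequence for $g$ of length
at most $f(g)$. With probability $1-\Ot(N^{-3})$, every $g$ with
$d(g)\le(k+2)r$ satisfies
\[
f(g)\le(1+10/k)\,d(g).
\]
\end{lemma}

\begin{proof}
Both claims are clear for $g\in B(R)$. Otherwise, suppose $ug\in Y_i$.
Applying Lemma~\ref{lem:pass}(i) $i$ times gives
\[
g=u^{-1}y_0b_1\cdots b_i,\qquad y_0\in B(4\alpha),\quad b_j\in T.
\]
All these factors are in the table, and their distances sum to at most
$3\alpha+4\alpha+is$. This proves the first claim.

For the second, assume the conclusions of Lemmas~\ref{lem:steps}
and~\ref{lem:pass}, and let $R<d(g)\le(k+2)r$. Write $g=g_0b_1\cdots b_i$ as
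in Lemma~\ref{lem:steps}, and put $x_j=g_0b_1\cdots b_j$. For every shift $u$
we have $ux_0\in Y_0$. If $ug\notin Y_i$, there is a $j\le i$ with
$ux_{j-1}\in Y_{j-1}$ and $ux_{j-1}b_j\notin Y_j$. By
Lemma~\ref{lem:pass}(ii), this has probability at most $i/(2K)\le1/2$.

The whole list of shifts therefore fails for $g$ with probability at most
$N^{-4}$, and it fails for some $g$ with probability at most $N^{-3}$. When
it does not fail, $k\alpha\le R<d(g)$ gives
\[
f(g)\le7\alpha+is\le\frac7k\,d(g)+\Bigl(1+\frac3k\Bigr)d(g). \qedhere
\]
\end{proof}

The diameter may be far greater than $(k+2)r$. At that scale, however, few
sets are needed to cover the group: the sets $pB(r)$ with $p\in P$ suffice.
We join them into a graph, as Ullman and Yannakakis join sampled vertices by
short searches \cite{uy}.

The \emph{set graph} has vertex set $P$, with an arc of length $f(p^{-1}p')$
from $p$ to $p'$. Let $\Delta(p)$ be the distance from $e$ to $p$ in this
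graph. By \eqref{eq:ZP}, computing the arcs and running Dijkstra's algorithm
costs $\Ot(N^{2/3}Q)$. For any position $g$, put
\[
f^*(g)=\min_{p\in P}\bigl(\Delta(p)+f(p^{-1}g)\bigr).
\]
For $p\in P$ we have $f^*(p)=\Delta(p)$. Evaluating $f^*(g)$ costs
$\Ot(N^{1/3}Q)$. If it is finite, then within the same cost we can
concatenate the sequences along a best path. This gives a sequence for $g$ of
length at most $f^*(g)$, as a list of table entries.

\begin{lemma}\label{lem:long}
If $P$ is an $r$-cover and the bound of Lemma~\ref{lem:short} holds, then
$f^*(g)\le(1+13/k)\,d(g)$ for every $g\in G$.
\end{lemma}

\begin{proof}
Let $j=\lfloor d(g)/(kr)\rfloor$. Let $x_1,\dots,x_j$ be the positions after
$kr,2kr,\dots,jkr$ moves of a shortest sequence for $g$. Choose $p_i\in P$
with $d(p_i^{-1}x_i)\le r$. In the list $e,p_1,\dots,p_j,g$, consecutive
positions are at most $(k+2)r$ moves apart, and these distances sum to at
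most $d(g)+2jr\le(1+2/k)d(g)$. Lemma~\ref{lem:short} applies to each of them.
Finally $(1+10/k)(1+2/k)\le1+13/k$, since $k\ge20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts (a) and (b)]
The algorithm returns
\begin{equation}\label{eq:out}
\widehat D=\min\Bigl\{\alpha+\max_{z\in Z}f(z),\quad
r+\max_{p\in P}\Delta(p)\Bigr\}.
\end{equation}
Evaluating $f$ on $Z$ costs $\Ot(NQ/M)$. This and all the earlier costs are
$\Ot(N/Q)$. If a run exceeds this budget, we stop it and return $N$.

With probability $1-\Ot(N^{-3})\ge1-1/N$, the run stays within its budget,
$Z$ and $P$ are covers, and the bound of Lemma~\ref{lem:short} holds. Assume
this. Since $f\ge d$ and $\Delta\ge d$, both terms of \eqref{eq:out} are at
least $D$, by \eqref{eq:cover}.

If $D\le(k+2)r$, the first term is at most $(1+11/k)D$, by
Lemma~\ref{lem:short} and because $\alpha<D/k$. Otherwise $r<D/k$, and the
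second term is at most $(1+14/k)D$, by Lemma~\ref{lem:long}. As
$14/k\le\eps$, this proves (a).

Part (b) follows from Lemma~\ref{lem:long}. Since $Q\le N^{1/660}$, the cost
$\Ot(N^{1/3}Q)$ of a query is $O_\eps(N^{0.34})$.
\end{proof}

\section{Correctness}

A bound on God's number is more useful if it does not depend on luck. Our
estimates $f$ and $\Delta$ are backed by explicit move sequences on every
run. So the only way to get $\widehat D<D$ is for $Z$ or $P$ not to be a
cover. In a permutation group we can exclude this by using the graph of
cosets from \cite{rok}. For this purpose only the order of the subgroup
matters.

\begin{proof}[Proof of the last part of Theorem~\ref{thm:main}]
Let $G$ act on the right on $n$ points. Consecutive subgroups in its
stabilizer chain have index at most $n$, so one of them, $H$, satisfies
\[
Q^2\le|H|<nQ^2 .
\]
It is the pointwise stabilizer of a list of points, and a coset $Hg$ is
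identified by the images of those points under $g$. The graph with edges from
$Hg$ to $Hg\sigma$, for $\sigma\in S$, can therefore be searched in time
$n^{O(1)}N|S|/Q^2\le n^{O(1)}N/Q$.

Search this graph breadth first from the cosets $Hz$ with $z\in Z$, and check
that every coset is found within $\alpha$ moves. If $Z$ is an $\alpha$-cover,
the check passes. If the check passes, then $HZ$ is certainly an
$\alpha$-cover. Do the same for $P$ and $r$. If either check fails, return
$N$. Otherwise use $HZ$ and $HP$ in place of $Z$ and $P$ in
Section~\ref{sec:graph}. Now $\widehat D\ge D$ on every run.

The covers have grown by a factor less than $nQ^2$. Evaluating $f$ on $HZ$
costs $\Ot(nNQ^3/M)$, and the set graph costs $\Ot(n^2N^{2/3}Q^5)$. Both are
$\Ot(n^2N/Q)$. A query costs $\Ot(nN^{1/3}Q^3)$, which is
$O_\eps(nN^{0.34})$.
\end{proof}

\section{Improving the Exponent}

The saving in Theorem~\ref{thm:main} is linear in $\eps$. A much larger
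saving would have consequences for satisfiability. The reduction below splits
the variables into blocks, following P\u{a}tra\c{s}cu and Williams \cite{pw},
and encodes a covering problem in binary vectors, in the tradition of
\cite{mcl}. The notation in this section is independent of the parameters
used above.

\begin{theorem}\label{thm:sat}
Let $\Phi$ be a CNF formula with $v$ variables and $m\ge2$ clauses of any
width. Let $2\le k\le v$ and $L=\lceil\log_2m\rceil$. In time
$2^{v/k}(vm)^{O(1)}$ we can list a generating set $S$ of the group
$\mathbb Z_2^{\,v+k+2(k-1)L}$ for which $D\le k$ if and only if $\Phi$ is
unsatisfiable.
\end{theorem}

\begin{proof}
Repeat clauses as needed, so that they are indexed by the labels
$j\in\{0,1\}^L$. Divide the variables into $k$ blocks of size at most
$\lceil v/k\rceil$. Let $\Omega$ consist of the \emph{markers} $1,\dots,k$
and the \emph{links} $(i,p,\sigma)$, where $1\le i<k$, $1\le p\le L$ and
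$\sigma\in\{0,1\}$. A position is a pair $(x,I)$ with $x\in\{0,1\}^v$ and
$I\subseteq\Omega$. Positions are added modulo two.

For a block $i$ and a label $j$, let $I(i,j)$ consist of the marker $i$, the
$L$ links $(i,p,j_p)$ if $i<k$, and the $L$ links $(i-1,p,1-j_p)$ if $i>1$.
For a fixed $j$, these $k$ sets partition $\Omega$.

A \emph{move of type $(i,j)$} is a pair $(y,I)$ such that
$I\subseteq I(i,j)$, the vector $y$ is zero outside block $i$, and $y$ makes
false every literal of clause $j$ whose variable is in block $i$. Let $S$
consist of all these moves and all unit vectors. It generates the group. The
number of typed moves is at most
$k\cdot2^L\cdot2^{\lceil v/k\rceil}\cdot2^{2L+1}$, which gives the time
bound.

Suppose $\Phi$ is unsatisfiable, and let $(x,I)$ be any position. The
assignment $x$ falsifies some clause $j$. For each block $i$, take the move
consisting of the restriction of $x$ to that block and the set
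$I\cap I(i,j)$. These $k$ moves sum to $(x,I)$. Hence $D\le k$.

Conversely, suppose $D\le k$, and let $x$ be any assignment. Write
$(x,\Omega)$ as a sum of at most $k$ moves. A move contains at most one
marker. So there are exactly $k$ moves, and the $i$th contains the marker
$i$. For each $i<k$, the $2L$ links $(i,p,\sigma)$ can come only from the
$i$th and $(i+1)$st moves, and each of those supplies at most $L$ of them.
Each must supply exactly $L$. So both are typed moves, and their labels agree
in every bit. Thus all $k$ moves have the same label $j$. The $i$th move
agrees with $x$ on block $i$, so $x$ falsifies clause $j$. As $x$ was
arbitrary, $\Phi$ is unsatisfiable.
\end{proof}

This group is a permutation group on $n=2\log_2N$ points, with one
transposition for each coordinate. We draw two consequences.

First, fix $0<\eps\le1/5$. Suppose that a $(1+\eps)$-approximation to the
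diameter of a permutation group could be found in time
$N^{1-4\eps}|S|^2n^{O(1)}$. Take $k=\lceil1/\eps\rceil-1$. Then
$(1+\eps)k<k+1$, so the approximation decides whether $D\le k$. Also
$2/k\le3\eps$ and $N=2^vm^{O(k)}$. We would therefore decide satisfiability
in time
\[
2^{(1-\eps)v}(vm)^{O_\eps(1)} .
\]

Second, fix $0<\delta<1$. Suppose that the exact diameter could be found in
time $N^{1-\delta}(n|S|)^{O(1)}$. For large formulas with $m=v^{O(1)}$, take
$k=\lceil\delta v/(6L)\rceil$. Then $\log_2N\le(1+\delta/2)v+3L$, and the
number of moves is only polynomial in $\log N$. We would decide these
formulas in time $2^{(1-\delta/2)v}v^{O(1)}$.

These statements are reductions, and they are not unconditional lower bounds.
We do not rest them on the Strong Exponential Time Hypothesis, which concerns
clauses of bounded width. It implies the Exponential Time Hypothesis, and that
can no longer be taken for granted \cite{eth}. Our formulas may have any
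width, and in the first consequence they may have $2^{o(v)}$ clauses. We know
of no algorithm that fast for such formulas.

\section{Results}

For every fixed $\eps$, and every permutation puzzle whose positions form a
group and whose moves are closed under inverses, we can now prove an upper
bound on God's number that is, with high probability, within a factor
$1+\eps$ of the truth. When the numbers of moves and of points are
$N^{o(1)}$, the computation examines only a polynomially small fraction of
the positions. The same computation yields a nearly optimal solver for every
position, including the hardest ones.

The theorem also applies outside puzzles. Consider a linear code of length
$n$ over a fixed field $\mathbb F_q$, with $h$ independent parity checks.
Take $G=\mathbb F_q^h$, and let $S$ consist of the nonzero multiples of the
columns of the parity-check matrix. Then $d(g)$ is the least weight of a word
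with syndrome $g$, and $D$ is the covering radius. For every such code and
fixed $0<\eps\le1$, Theorem~\ref{thm:main} approximates the covering radius
within a factor $1+\eps$ in randomized time $q^{(1-\eps/700)h}n^{O(1)}$. In
the same time it finds, for any received word, a codeword within $1+\eps$
times the least possible distance. The full syndrome table has $q^h$ entries.

Several questions remain. We have not tried to improve the constant 700, or
the factor $(\log N)^{O(\eps^{-4})}$ that comes from the nested membership
tests. Both would have to shrink greatly for the method to be practical. Our
bound on memory is no better than our bound on time, whereas the solver of
\cite{rok} holds only one coset at once. We also do not know whether
randomness can be removed, or whether the theorem holds for moves that are
not closed under inverses.

\end{document}
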